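# Orbits of asymptotically strict pseudocontractions in the intermediate sense: failure of the theorems of Opial and Baillon in infinite dimensions and rigidity in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterates of asymptotically $\lambda$-strict pseudocontractions in the intermediate sense on bounded closed convex subsets of Hilbert spaces. For every $\lambda\in(0,1)$ and every metrizable continuum, we construct in infinite dimensions an asymptotically regular mapping, all of whose iterates are $\lambda$-strict pseudocontractions, with an orbit whose weak cluster set is homeomorphic to that continuum. The Cesàro means of the orbit have the same cluster set. Thus Opial's convergence theorem and Baillon's ergodic theorem fail for every $\lambda>0$, even when all error terms vanish. If asymptotic regularity is not required, every bounded sequence becomes an orbit of such a mapping after an orthogonal, weakly null component is added. In finite dimensions, without any continuity assumption, the iterates of some power of the mapping are uniformly asymptotic to those of an affine isometry composed with a retraction. Consequently, weak convergence of asymptotically regular orbits, or of Cesàro means, holds throughout the class exactly when $\lambda=0$ or the space is finite-dimensional.

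**MSC:** 47H09; 47H10; 47H25

**Keywords:** asymptotically strict pseudocontraction in the intermediate sense; asymptotic regularity; Opial's theorem; nonlinear ergodic theorem; weak cluster set

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. For $S:C\to C$ and $x\in C$, we consider the *orbit* $\{S^nx\}$ and its *Cesàro means*

$$\sigma_n(x)=\frac1n\sum_{k=0}^{n-1}S^kx. \tag{1.1}$$

The orbit is *asymptotically regular* if $\|S^{n+1}x-S^nx\|\to0$. The mapping is asymptotically regular if all its orbits are.

Let $0\le\lambda<1$. The mapping $S$ is an *asymptotically $\lambda$-strict pseudocontraction in the intermediate sense* if there are nonnegative sequences $c_n\to0$ and $d_n\to0$ such that

$$\|S^nx-S^ny\|^2\le(1+d_n)\|x-y\|^2+\lambda\|(I-S^n)x-(I-S^n)y\|^2+c_n \tag{1.2}$$

for all $x,y\in C$ and $n\ge1$. The case $\lambda=c_n=d_n=0$ is that of nonexpansive mappings, whose orbits are governed by two classical results. The first was obtained by Opial [1] in 1967.

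**Theorem (O)** *If $S:C\to C$ is nonexpansive and asymptotically regular, then every orbit converges weakly to a fixed point of $S$.*

In 1975, Baillon [2] showed that averaging can replace asymptotic regularity.

**Theorem (B)** *If $S:C\to C$ is nonexpansive, then $\{\sigma_n(x)\}$ converges weakly to a fixed point of $S$ for every $x\in C$.*

These theorems tolerate error terms. Bose [4] and Hirano and Takahashi [5], respectively, carried them over to the asymptotically nonexpansive mappings of Goebel and Kirk [3]. Xu [6] studied convergence of orbits for mappings of asymptotically nonexpansive type. Oka [8] proved an ergodic theorem for the intermediate sense of Bruck, Kuczumow and Reich [7]. Gallagher [9] obtained a version of Theorem (O) for mean nonexpansive mappings.

The term containing $\lambda$ goes back to Browder and Petryshyn [10]. Its asymptotic form was studied by Qihou [11], Kim and Xu [12] and Qin *et al.* [13], and condition (1.2) is due to Sahu, Xu and Yao [14]. In 2012, Watchararuangwit, Phuangphoo and Kumam [15] treated finite families of such mappings together with systems of equilibrium problems. For one mapping and the zero bifunction, their result contains the following.

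**Theorem (WPK)** *Let $S:C\to C$ be uniformly Lipschitz, satisfy (1.2), and have a nonempty fixed point set $F(S)$. Let $0<b\le\beta_n\le1-\lambda$, $x_1\in C$, $C_1=H$, and*

$$\begin{cases}y_n=(1-\beta_n)P_Cx_n+\beta_nS^nP_Cx_n,\\ C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\ x_{n+1}=P_{C_{n+1}}x_1,\end{cases} \tag{1.3}$$

*where $\theta_n=c_n+d_n\sup_{w\in F(S)}\|x_n-w\|^2$. Then $x_n\to P_{F(S)}x_1$.*

The Mann-type and hybrid algorithms in [12–15] average $S^n$ with the identity and give the identity weight at least $\lambda$. The average is almost nonexpansive, so their convergence says little about the orbits of $S$ itself. Moreover, the example used in [15] is a discontinuous mapping of an interval whose iterates tend uniformly to zero, so it already satisfies (1.2) with $\lambda=0$. This raises the question whether a positive $\lambda$ permits new asymptotic behaviour. A single strict pseudocontraction, such as $x\mapsto-2x$ on $\mathbb R$, can expand distances, but (1.2) constrains all iterates simultaneously.

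We show that the answer depends on the dimension.

- In infinite dimensions, Theorems (O) and (B) fail for every $\lambda\in(0,1)$, even with $c_n=d_n=0$. Up to homeomorphism, the weak cluster sets of asymptotically regular orbits are exactly the metrizable continua (Theorems 3.1 and 4.3).
- For the same class, every bounded sequence in a Hilbert space is a component of an orbit in a larger Hilbert space, with the other component weakly null (Theorem 3.2).
- In finite dimensions, some power of every mapping satisfying (1.2), continuous or not, behaves asymptotically as a retraction followed by an affine isometry (Theorem 3.3).

We also prove the quantitative form of Theorem (O) that does survive. It has order $\sqrt\lambda$, and this order is optimal (Theorem 4.1).

The closest counterexamples known to us, those of Genel and Lindenstrauss [16] and of Bauschke and Tung [17], concern failure of *norm* convergence for nonexpansive mappings. To our knowledge, weak convergence under (1.2) with $\lambda>0$ had not been decided. Theorem 3.3 extends, in finite dimensions, the description of limit sets of nonexpansive mappings and semigroups due to Edelstein [18] and Dafermos and Slemrod [19].

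## 2 Preliminaries

The following notation is used.

1. $\rightharpoonup$ denotes weak convergence, and $\omega_w(x_n)$ is the set of weak cluster points of $\{x_n\}$, with the weak topology.
2. $P_D$ is the metric projection onto a closed convex set $D$, the $e_j$ are the unit vectors of $\ell^2$, and $t_+=\max\{t,0\}$.
3. A *continuum* is a nonempty compact connected metrizable space.

**Definition 2.1** Let $0\le\lambda<1$.

(1) A mapping $S:C\to C$ is a *$\lambda$-strict pseudocontraction* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\lambda\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C. \tag{2.1}$$

(2) $\mathcal A_\lambda(C)$ is the class of all mappings $S:C\to C$, not necessarily continuous, that satisfy (1.2). For such a mapping, put $\kappa_n=c_n+d_n(\operatorname{diam}C)^2$, so that $\kappa_n\to0$.

(3) $\mathcal E_\lambda(C)$ is the subclass for which every $S^n$ is a $\lambda$-strict pseudocontraction.

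**Lemma 2.2** (cf. [10, 14]) *Let $S\in\mathcal A_\lambda(C)$ and $L=(1+\lambda)/(1-\lambda)$. For $x,y\in C$, put $v=(I-S^n)x-(I-S^n)y$. Then*

$$\|S^nx-S^ny\|\le L\|x-y\|+\frac{\sqrt{\kappa_n}}{1-\lambda}, \tag{2.2}$$

$$(1-\lambda)\|v\|^2\le2\langle v,x-y\rangle+\kappa_n. \tag{2.3}$$

*Moreover, the fixed point set of any $\lambda$-strict pseudocontraction of $C$ is closed and convex.*

*Proof* With $a=x-y$ and $b=S^nx-S^ny$,

$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\bigl(\|b\|^2-\lambda\|a-b\|^2\bigr)\le\|a\|^2+\kappa_n.$$

This gives (2.2). Expanding $\|b\|^2=\|a-v\|^2$ in (1.2) gives (2.3). If $R$ satisfies (2.1), the displayed identity shows that $\lambda I+(1-\lambda)R$ is nonexpansive, and this mapping has the same fixed points as $R$. □

The next two lemmas are standard. The first follows by applying linear functionals to the mean value inequality with a countable exceptional set.

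**Lemma 2.3** *Let $B\subset H$ be closed and convex, and let $\varphi:[0,1]\to H$ be continuous. If $\varphi'(t)$ exists and belongs to $B$ for all but countably many $t$, then $\varphi(1)-\varphi(0)\in B$.*

**Lemma 2.4**

(i) *Every continuum embeds in the Hilbert cube. Every metric continuum is the cluster set of a sequence of its points whose consecutive distances tend to zero.*

(ii) *If $\{x_n\}\subset H$ is bounded and $x_{n+1}-x_n\to0$, then $\omega_w(x_n)$ is a continuum.*

The sequence in (i) is obtained by joining the points of successively finer nets by successively finer chains. In (ii), the sequence lies in a ball of a separable subspace. This ball is weakly compact and metrizable, and a sequence in it with vanishing steps has a connected cluster set.

## 3 Main results

Fix $0<\lambda<1$ and numbers $\varepsilon_i>0$ with $\sum_{i\ge1}\varepsilon_i^2=\lambda/1600$. Put

$$B_+=\{f\in\ell^2:f\ge0,\ \|f\|\le1\},\qquad Q=\{b\in\ell^2:0\le b_i\le\varepsilon_i\text{ for all }i\}.$$

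The set $Q$ is a Hilbert cube of diameter $\sqrt\lambda/40$.

In the first construction, a slowly spreading packet in $B_+$ travels to infinity and steers a point of $Q$. A discrete Hardy-type inequality shows that the last term of (2.1) covers the expansion caused by the steering, for all iterates at once. We also use the classical fact that Markov kernels do not increase the Hellinger distance.

**Theorem 3.1** *Let $0<\lambda<1$ and $C=B_+\times Q\subset\ell^2\oplus\ell^2$. For every continuum $\Gamma\subset Q$ there is $S\in\mathcal E_\lambda(C)$ such that:*

(i) *$S$ is asymptotically regular and $F(S)=\{0\}\times Q$;*

(ii) *for $x=(e_1,0)$,*
$$\omega_w(S^nx)=\omega_w(\sigma_n(x))=\{0\}\times\Gamma.$$

*Proof* We proceed in five steps.

**Step 1.** We construct an asymptotically regular nonexpansive mapping $T$ of $B_+$.

Consider the following Markov chain on $\{1,2,\dots\}$. From a site $j=4^m$, $m\ge1$, it moves to $j+1$ or $j+2$, each with probability $1/2$. From any other site $j$ it moves to $j+1$. Let $p^t(j,i)$ be the $t$-step transition probabilities, and define

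$$(Tf)_i=\Bigl(\sum_jf_j^2\,p^1(j,i)\Bigr)^{1/2}.$$

Then $\|Tf\|=\|f\|$, and $T^t$ is given by the same formula with $p^t$. By the triangle inequality,

$$\bigl|(T^tf)_i-(T^t\tilde f)_i\bigr|^2\le\sum_j(f_j-\tilde f_j)^2p^t(j,i). \tag{3.1}$$

Hence $T$ is nonexpansive. The first $t$ coordinates of $T^tf$ vanish, so $T^tf\rightharpoonup0$.

Since $|\sqrt a-\sqrt b|^2\le|a-b|$,

$$\|T^{t+1}f-T^tf\|^2\le\sum_jf_j^2\,\|p^{t+1}(j,\cdot)-p^t(j,\cdot)\|_1.$$

For fixed $j$, the last norm is nonincreasing in $t$. Take $m$ with $j+m+1\le4^m$, and let $t=2\cdot4^m$. At times $t$ and $t+1$, the chain started at $j$ has passed $4^m$ and has not reached $4^{m+1}$. It never skips a site $4^l$. Its laws at these times are therefore two consecutive translates of a binomial law with parameter $1/2$, whose number of trials tends to infinity with $m$. Their $\ell^1$-distance is twice the largest binomial probability, and so tends to zero. By dominated convergence, $T$ is asymptotically regular.

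We also need the bound

$$\sum_jp^t(j,i)\le2,\quad\forall i\ge1,\ t\ge0. \tag{3.2}$$

To see it, let $\pi(i)=1/2$ at the sites $4^m+1$, $m\ge1$, and $\pi(i)=1$ elsewhere. Then $\sum_j\pi(j)p^1(j,i)\le\pi(i)$. Iterating and using $1/2\le\pi\le1$ gives (3.2).

**Step 2.** We estimate the difference of two $T$-orbits on short intervals.

For $m\ge1$, choose $\lfloor4^m/(2m)\rfloor$ disjoint intervals of $2m$ integers in $[2\cdot4^m,3\cdot4^m)$. Call them the *windows of generation $m$*. For such a window $J$, put

$$\gamma_J=\frac1{m4^m}.$$

Write $f_J$ for the restriction of $f$ to $J$.

Fix $n\ge1$ and $f,\tilde f\in B_+$, and set

$$w=f-\tilde f,\qquad E=\|w-(T^nf-T^n\tilde f)\|.$$

We claim that for every window $J$ and every $t\ge0$,

$$\|(T^tf-T^t\tilde f)_J\|^2\le\Bigl(1+\frac{48}{n\gamma_J}\Bigr)E^2. \tag{3.3}$$

Let $h_k=(\sum_{j\le k}w_j^2)^{1/2}$, with $h_k=0$ for $k\le0$. The chain advances at least $n$ sites in $n$ steps. By (3.1), the first $k$ coordinates of $T^nf-T^n\tilde f$ therefore have norm at most $h_{k-n}$. It follows that

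$$h_k\le h_{k-n}+E,\qquad h_k\le\lceil k/n\rceil E.$$

In particular $h_n\le E$, and for $k>n$,

$$w_k^2\le h_k^2-h_{k-n}^2\le2Eh_k\le\frac{4k}nE^2.$$

Now sum (3.1) over $i\in J$. The indices $j\le n$ contribute at most $h_n^2\le E^2$. Among the other indices, only $j<3\cdot4^m$ contribute. By (3.2), their total is at most

$$\frac{12\cdot4^m}nE^2\cdot2\cdot2m=\frac{48E^2}{n\gamma_J}.$$

This proves (3.3).

**Step 3.** We define $S$ and prove (i).

For a window $J$, let

$$r_J(f)=(4\|f_J\|-3)_+\in[0,1].$$

Call $J$ *active* for $f$ if $r_J(f)>0$. The windows are disjoint and $2(3/4)^2>1$, so at most one window is active.

Choose points $a^{(m)}\in Q$, to be specified in Step 5. For $J$ of generation $m$, put

$$Q_J(f)=r_J(f)a^{(m)}+(1-r_J(f))Q\subset Q.$$

Define

$$S(f,b)=\Bigl(Tf,\ b+\sum_J\gamma_J\bigl(P_{Q_J(f)}b-b\bigr)\Bigr). \tag{3.4}$$

Inactive windows contribute zero, so $S$ maps $C$ into $C$.

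The only fixed point of $T$ is $0$, for which no window is active. Hence $F(S)=\{0\}\times Q$. A window active for $T^tf$ contains an index larger than $t$, so its coefficient $\gamma_J$ tends to zero as $t\to\infty$. Together with Step 1, this shows that $S$ is asymptotically regular.

**Step 4.** We show that every $S^n$ satisfies (2.1).

Fix $n$ and two points $(f,b),(\tilde f,\tilde b)\in C$, and let $E$ be as in Step 2. Denote the second components of their orbits by $b(t)$ and $\tilde b(t)$. Fix a coordinate $i$, and put

$$z_t=|b_i(t)-\tilde b_i(t)|^2,\qquad A=16\varepsilon_i^2E^2.$$

The $i$th coordinate of $P_{Q_J(f)}b$ is the median of the three numbers

$$b_i,\qquad r_J(f)a_i^{(m)},\qquad r_J(f)a_i^{(m)}+(1-r_J(f))\varepsilon_i.$$

The last two are $\varepsilon_i$-Lipschitz functions of $r_J(f)$, and the median is $1$-Lipschitz for the maximum norm. At time $t$, the squared difference of the $i$th coordinates of the two projections is thus at most

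$$\max\bigl\{z_t,\ \varepsilon_i^2|r_J(T^tf)-r_J(T^t\tilde f)|^2\bigr\}\le\max\{z_t,A\}+\frac{48A}{n\gamma_J},$$

where we used (3.3).

At most two windows are active for either $T^tf$ or $T^t\tilde f$. Using these windows, both updates in (3.4) are convex combinations with the same weights $\gamma_J$ and $1-\sum\gamma_J$. Convexity of the square gives

$$z_{t+1}\le\max\{z_t,A\}+\frac{96A}n.$$

Hence $z_n\le z_0+97A$. Summing over $i$ and using $97\cdot16<1600$, we obtain

$$\|b(n)-\tilde b(n)\|^2\le\|b-\tilde b\|^2+\lambda E^2.$$

The mapping $T^n$ is nonexpansive, and $E$ is the norm of the first component of $(I-S^n)(f,b)-(I-S^n)(\tilde f,\tilde b)$. Therefore $S^n$ satisfies (2.1).

**Step 5.** We choose the points $a^{(m)}$ so that (ii) holds.

Write $S^tx=(T^te_1,b(t))$. The support of $T^te_1$ lies in $[t+1,2t+1]$. A window of generation $m$ can therefore be active only when $4^m\le t<4^{m+1}$.

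Before reaching $4^{m+1}$, the chain makes at most $m$ double steps. So if $J=[k,k+2m)$ has generation $m$ and $k\le t+1<k+m$, then $T^te_1$ is supported in $[t+1,t+1+m]\subset J$, and $r_J(T^te_1)=1$. Generation $m$ supplies at least

$$m\lfloor4^m/(2m)\rfloor\ge4^{m-1}$$

such times. At each of them, the distance from $b(t)$ to $a^{(m)}$ is multiplied by $1-1/(m4^m)$. At the other times in $[4^m,4^{m+1})$ this distance does not increase, because $a^{(m)}\in Q_J(f)$ for all $f$ and all $J$ of generation $m$. Over the whole time interval, it is multiplied by at most $e^{-1/(4m)}$.

By Lemma 2.4, choose $\{y_j\}\subset\Gamma$ with cluster set $\Gamma$ and $\|y_{j+1}-y_j\|\to0$. Choose $1=m_1<m_2<\cdots$ so that

$$\sum_{m_j\le m<m_{j+1}}\frac1{4m}\ge j.$$

Set $a^{(m)}=y_j$ for $m_j\le m<m_{j+1}$, and let $t_j=4^{m_j}$. Since $\operatorname{diam}Q<1$, we have $\|b(t_{j+1})-y_j\|\le e^{-j}$. Consequently, for $j\ge2$,

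$$\max_{t_j\le t\le t_{j+1}}\|b(t)-y_j\|\le e^{-(j-1)}+\|y_j-y_{j-1}\|\to0. \tag{3.5}$$

Thus $\{b(t)\}$ has cluster set $\Gamma$.

If $t_j\le n<t_{j+1}$, the terms with $t<t_{j-1}$ have total weight at most $t_{j-1}/t_j\to0$ in the $n$th Cesàro mean. By (3.5), all the remaining terms are within $o(1)$ of $y_j$. The Cesàro means of $\{b(t)\}$ therefore also have cluster set $\Gamma$. Since $Q$ is compact and $T^te_1\rightharpoonup0$, assertion (ii) follows. □

The steering in Theorem 3.1 is very slow. If asymptotic regularity is dropped, a different construction removes every restriction on the steered component. It uses the near-isometric behaviour of slowly turning logarithmic spirals, an idea familiar from John [20].

**Theorem 3.2** *Let $0<\lambda<1$, and let $\{a_n\}_{n\ge0}$ be any bounded sequence in a real Hilbert space $Y$. There are a bounded closed convex set $C\subset\ell^2(\mathbb Z)\oplus Y$, a mapping $S\in\mathcal E_\lambda(C)$ with $F(S)=\{0\}$, a point $z\in C$ and a number $M>0$ such that*

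$$S^nz=(Me_n,a_n),\quad\forall n\ge0.$$

*Proof* Put $\delta=10^{-6}\lambda$ and $r_0=\frac1{20}e^{-\pi/(3\delta)}$. Condition (2.1) is invariant under conjugation by dilations. We may therefore assume $\|a_n\|\le\sqrt\delta\,r_0$ and prove the result with $M=1$. Set $a_n=0$ for $n<0$, and let $U$ be the unitary shift $Ue_m=e_{m+1}$.

**Step 1.** We construct a retraction that commutes with $U$.

The set

$$D=\{x\in\ell^2(\mathbb Z):\|x\|\le1,\ \|x-e_m\|\le2(1-x_m)\text{ for all }m\}$$

is bounded, closed and convex, contains $0$, and satisfies $UD=D$. The sets $N_m=\{x\in D:\|x-e_m\|<1/10\}$ are disjoint. Each $N_m$ consists exactly of $e_m$ and the points

$$x=e_m+r\,v(\psi),\qquad v(\psi)=-\cos\psi\,e_m+\sin\psi\,\omega, \tag{3.6}$$

where $0<r<1/10$, $0\le\psi\le\pi/3$, and $\omega$ is a unit vector orthogonal to $e_m$. Indeed, the $m$th constraint says that $\psi\le\pi/3$. The others then hold because $\|x\|^2\le1-r+r^2$ and $\sqrt2+1/10<2(1-1/10)$.

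At a point (3.6), set

$$u=\log\frac r{r_0},\qquad q=\min\Bigl\{\psi,\ \frac{(\psi-\delta u)_+}{1+\delta^2}\Bigr\},\qquad\rho x=e_m+re^{\delta q}v(\psi-q).$$

Let $\rho x=x$ at all other points of $D$. We have $q=0$ for $r\ge1/20$, and always $e^{\delta q}<2$. Hence $\rho$ is a continuous self-mapping of $D$ that preserves each $N_m$ and commutes with $U$.

The coordinates $(u',\psi')=(u+\delta q,\psi-q)$ of $\rho x$ are as follows.

- **Region I:** $\psi\le\delta u$. Here $(u',\psi')=(u,\psi)$.
- **Region II:** $\psi\ge\delta u$ and $u+\delta\psi\ge0$. Here $(u',\psi')=\dfrac{u+\delta\psi}{1+\delta^2}(1,\delta)$.
- **Region III:** $u+\delta\psi\le0$. Here $(u',\psi')=(u+\delta\psi,0)$.

In each case $q=0$ at the image point, so $\rho^2=\rho$.

**Step 2.** We define $S$.

Let $C=D\times\{b\in Y:\|b\|\le\sqrt\delta\,r_0\}$, and put

$$\Phi(x)=\sum_m\Bigl(1-\frac{\|x-e_m\|}{r_0}\Bigr)_+a_m,\qquad S(x,b)=\bigl(U\rho x,\Phi(U\rho x)\bigr).$$

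At most one term of the sum is nonzero, so $S$ maps $C$ into $C$. By Step 1,

$$S^n(x,b)=\Psi_n(x):=\bigl(U^n\rho x,\Phi(U^n\rho x)\bigr),\quad n\ge1.$$

In particular, $S^n(e_0,a_0)=(e_n,a_n)$. Since $U^n\rho x\rightharpoonup0$ and $S(0,b)=0$, we have $F(S)=\{0\}$.

**Step 3.** We estimate the derivative of $\Psi_n$.

Fix $n\ge1$ and $w\in\ell^2(\mathbb Z)$. Because $\lambda<1$, the set

$$B_w=\{(y,c):\|y\|^2+\|c\|^2\le\|w\|^2+\lambda\|w-y\|^2\}$$

is closed and convex. Off the axis $\psi=0$, the mapping $\Psi_n$ is given in each region by a smooth formula. We claim that the derivative $(U^n\rho'w,c)$ of that formula in the direction $w$ belongs to $B_w$.

In Regions I and II we have $u'\ge0$, so the second component of $\Psi_n$ vanishes and $c=0$. The claim is then clear in Region I, and likewise outside the sets $N_m$.

In Regions II and III, put $\alpha=\arctan\delta$ and $\tau=v(\psi+\alpha)$. Write $w=\beta\tau+\hat w$ with $\hat w\perp\tau$. Let $w^\perp$ be the component of $w$ orthogonal to both $e_m$ and $\omega$, so that $\|w^\perp\|\le\|\hat w\|$. In the coordinates (3.6),

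$$w=r\,du\,v(\psi)+r\,d\psi\,v'(\psi)+w^\perp,\qquad\beta=\frac{r(du+\delta\,d\psi)}{\sqrt{1+\delta^2}}.$$

Differentiating the formulas of Step 1 gives $\rho'w=\beta\xi+\theta w^\perp$, where

$$\begin{aligned}\xi&=e^{\delta q}v(\psi-q+\alpha),&\theta&=e^{\delta q}\frac{\sin(\psi-q)}{\sin\psi}&&\text{in Region II},\\ \xi&=e^{\delta q}\sqrt{1+\delta^2}\,v(0),&\theta&=0&&\text{in Region III}.\end{aligned}$$

On $(0,\pi/3+\delta]$ we have $(\log\sin)'=\cot\ge1/2+\delta$. It follows in both regions that

$$\theta\le e^{-q/2},\qquad|\xi_i|\le|\tau_i|\quad\text{for }i\ne m. \tag{3.7}$$

Let $\eta=\|U^n\xi-\tau\|$. By (3.7),

$$|\tau_{m-jn}|\le|\xi_{m-(j+1)n}|+\eta\le|\tau_{m-(j+1)n}|+\eta,\quad j\ge0.$$

Also $|\tau_m|=\cos(\psi+\alpha)\ge0.49$. If $\eta<1/100$, then six coordinates of the unit vector $\tau$ would have modulus at least $0.44$, which is impossible. Thus $\eta\ge1/100$.

Put $E=\|U^n\rho'w-w\|$. The triangle inequality gives $|\beta|\eta\le E+2\|\hat w\|$, and hence

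$$\delta\beta^2\le5\cdot10^4\delta\,(E^2+\|\hat w\|^2)=\frac\lambda{20}(E^2+\|\hat w\|^2). \tag{3.8}$$

In Region II, since $0\le q\le\pi/3$, we have $e^{2\delta q}-1\le3\delta q$ and $1-\theta^2\ge1-e^{-q}\ge q/2$. By (3.8),

$$\|\rho'w\|^2-\|w\|^2\le3\delta q\beta^2-\frac q2\|\hat w\|^2\le\lambda E^2.$$

In Region III, the derivative of $\|\rho x-e_m\|$ is $\beta\|\xi\|$, so $\|c\|^2\le\delta\beta^2\|\xi\|^2$. Moreover, $(1+\delta)\|\xi\|^2-1\le4\delta$. Again by (3.8),

$$\|\rho'w\|^2+\|c\|^2-\|w\|^2\le4\delta\beta^2-\|\hat w\|^2\le\lambda E^2.$$

This proves the claim.

**Step 4.** We show that $S\in\mathcal E_\lambda(C)$.

Let $x,x+w\in D$ with $w\ne0$, and consider the continuous path $\varphi(t)=\Psi_n(x+tw)$, $0\le t\le1$.

Suppose first that the segment lies in an axis $\mathbb Re_m$. Then $\rho$ is the identity on it and $\|w-U^nw\|^2=2\|w\|^2$. Except at finitely many $t$, we have $\varphi'(t)=(U^nw,c)$ with $\|c\|^2\le\delta\|w\|^2$, so $\varphi'(t)\in B_w$.

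Otherwise the segment meets each axis at most once. On each parameter interval where it lies in $N_m$ and off the axis, the functions $\psi-\delta u$ and $u+\delta\psi$ are real analytic in $t$. Each either vanishes identically or has isolated zeros. Apart from countably many $t$, the path is therefore given locally by a single formula from Step 3, and $\varphi'(t)\in B_w$.

In both cases Lemma 2.3 gives $\Psi_n(x+w)-\Psi_n(x)\in B_w$. This implies (2.1) for $S^n$, because the $Y$-components only add nonnegative terms to its right-hand side. □

Neither construction is possible on a compact set, and in finite dimensions much more is true. Step 3 of the next proof adapts the von Neumann–Cartan argument for closed subgroups, together with an elementary Korn-type estimate.

**Theorem 3.3** *Let $0\le\lambda<1$, let $C$ be compact and convex, and let $S\in\mathcal A_\lambda(C)$, with no continuity assumed.*

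(i) *There are $g\in\mathcal E_\lambda(C)$, a compact convex set $K\subset C$, and a $\lambda$-strictly pseudocontractive retraction $R$ of $C$ onto $K$ such that $g=gR=Rg$, the restriction $g|_K$ is a homeomorphism of $K$, and*

$$\sup_{x\in C}\|S^nx-g^nx\|\to0.$$

*The uniform closure $G$ of $\{g^n:n\ge1\}$ is a compact abelian group under composition, with identity $R$.*

(ii) *If $\dim H<\infty$, there is $m\ge1$ such that $V=g^m|_K$ is an affine isometry of $K$. In particular,*

$$\sup_{x\in C}\|S^{mn}x-V^nRx\|\to0.$$

*Proof* **Step 1.** We prove (i).

Let $G$ be the set of uniform subsequential limits of $\{S^n\}$. Every subsequence has a further subsequence that converges on a countable dense subset of $C$. By (2.2), applied to finite nets, it converges uniformly. Its limit satisfies (2.1) and is $L$-Lipschitz. Hence $G$ is nonempty and compact, and the uniform distance from $S^n$ to $G$ tends to zero.

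Let $S^{n_j}\to f$ and $S^{k_j}\to h$ uniformly, with $n_j,k_j\to\infty$. Then

$$\|S^{n_j+k_j}-fh\|_\infty\le\|S^{n_j}-f\|_\infty+L\|S^{k_j}-h\|_\infty\to0.$$

So $G$ is a commutative semigroup. Passing to subsequences, we may arrange that $n_j-k_j\to\infty$ and $S^{n_j-k_j}\to h'\in G$. Then $h'h=f$. Thus $G$ is a group.

Its identity $R$ is idempotent, so $K=R(C)=F(R)$ is compact and convex by Lemma 2.2. Every element of $G$ restricts to a homeomorphism of $K$.

If $S^{n_j}\to R$ uniformly, then $S^{n_j}S\to RS$ uniformly; this does not require continuity of $S$. Hence $g:=RS$ belongs to $G$. Since $g^nS=g^nRS=g^{n+1}$, induction gives $RS^n=g^n$. For every $f\in G$,

$$\|S^n-g^n\|_\infty\le\|S^n-f\|_\infty+\|Rf-RS^n\|_\infty\le(1+L)\|S^n-f\|_\infty.$$

Therefore $\|S^n-g^n\|_\infty\to0$, and the powers of $g$ are dense in $G$.

**Step 2.** We show that, in finite dimensions, elements of $G$ near the identity agree to first order with rigid motions.

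Identify the affine hull of $K$ with $\mathbb R^d$; the case $d=0$ is trivial. Regard $G$ as a group of homeomorphisms of $K$, with the uniform metric $d_\infty$. This metric is invariant under right translations, hence under all translations of the abelian group $G$.

Suppose $f_j\in G$ and $0<t_j=d_\infty(f_j,I)\to0$. Put $W_j=(f_j-I)/t_j$, so that $\|W_jx\|\le1$. Applying (2.1) to $f_j$ and to $f_j^{-1}$ gives

$$\bigl|\|f_jx-f_jy\|^2-\|x-y\|^2\bigr|\le\lambda t_j^2\|W_jx-W_jy\|^2.$$

Expanding the left-hand side, we obtain

$$|\langle W_jx-W_jy,x-y\rangle|\le4t_j,\quad\forall x,y\in K. \tag{3.9}$$

Choose affinely independent points $x_0,\dots,x_d\in K$, and pass to a subsequence along which each $W_jx_i$ converges. By (3.9), uniformly in $x\in K$,

$$\langle W_jx,x_i-x_0\rangle=\langle W_jx_0,x-x_0\rangle-\langle W_jx_i,x-x_i\rangle+O(t_j).$$

Hence $W_j$ converges uniformly on $K$ to an affine vector field $W$. Since $K$ has interior points, (3.9) shows that the linear part of $W$ is skew-symmetric. The flow $\{E_s\}$ of $W$ thus consists of isometries of $\mathbb R^d$, and

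$$\sup_{x\in K}\|f_jx-E_{t_j}x\|=o(t_j). \tag{3.10}$$

Because $f_j(K)=K$ and $E_{t_j}$ is an isometry, induction on $k$ gives

$$\sup_{x\in K}\|f_j^kx-E_{kt_j}x\|\le k\sup_{x\in K}\|f_jx-E_{t_j}x\|.$$

Take $k=\lfloor s/t_j\rfloor$. As $G$ is closed, we conclude that

$$E_s|_K\in G,\quad\forall s\ge0. \tag{3.11}$$

**Step 3.** We prove (ii).

Let $G_{\rm iso}$ be the closed subgroup of $G$ consisting of isometries of $K$. Suppose it is not open. Then there are $f_j\notin G_{\rm iso}$ tending to $I$. Multiplying each $f_j$ by the inverse of a nearest element of $G_{\rm iso}$, we may assume

$$0<t_j=d_\infty(f_j,I)=d_\infty(f_j,G_{\rm iso})\to0.$$

Along a subsequence, (3.10) and (3.11) give $d_\infty(f_j,G_{\rm iso})=o(t_j)$, a contradiction.

Hence $G_{\rm iso}$ is open. By compactness it has finite index $m$, and $g^m\in G_{\rm iso}$. An isometry of a convex subset of a Hilbert space is affine. Finally, $g^{mn}=V^nR$ on $C$. □

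## 4 Deduced theorems

We first determine how much of Opial's theorem remains when $\lambda>0$.

**Theorem 4.1** *Let $0\le\lambda<1$ and $S\in\mathcal A_\lambda(C)$. If $x_n=S^nx$ is an asymptotically regular orbit of diameter $\Delta$, then*

$$\operatorname{diam}\omega_w(x_n)\le\sqrt\lambda\,\Delta.$$

*For every $\lambda\in(0,1)$, there is in infinite dimensions an asymptotically regular $S\in\mathcal E_\lambda(C)$, on a suitable $C$, with an orbit satisfying $\operatorname{diam}\omega_w(x_n)\ge\sqrt\lambda\,\Delta/60>0$.*

*Proof* Let $p\in\omega_w(x_n)$. We begin with the usual demiclosedness argument (cf. [14]). For fixed $k$, we have $x_n-S^kx_n\to0$. Apply (2.3) with exponent $k$ to $p$ and $x_n$, along a subsequence converging weakly to $p$. This gives $(1-\lambda)\|p-S^kp\|^2\le\kappa_k$, so $S^kp\to p$.

Next apply (1.2) to $x_N$ and $p$, and let the exponent tend to infinity. We get

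$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|x_N-p\|^2+\lambda\Delta^2,\quad\forall N. \tag{4.1}$$

Thus the upper and lower limits of $\|x_n-p\|^2$ differ by at most $\lambda\Delta^2$. If also $p'\in\omega_w(x_n)$, the sequence $\|x_n-p\|^2-\|x_n-p'\|^2$ has the cluster values $\pm\|p-p'\|^2$. Hence $2\|p-p'\|^2\le2\lambda\Delta^2$.

For the last assertion, take $\Gamma=Q$ in Theorem 3.1. The cluster set has diameter $\sqrt\lambda/40$, while $\Delta^2\le2+\lambda/1600<9/4$. □

Combining the results of Section 3 gives the exact range of validity of the two convergence statements.

**Theorem 4.2** *Let $H$ be a real Hilbert space and $0\le\lambda<1$. The following are equivalent.*

(a) *For every bounded closed convex $C\subset H$ and every $S\in\mathcal A_\lambda(C)$, each asymptotically regular orbit converges weakly.*

(b) *For every such $C$ and $S$, the Cesàro means of each orbit converge weakly.*

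(c) *$\lambda=0$ or $\dim H<\infty$.*

*The same equivalence holds with $\mathcal E_\lambda(C)$ in place of $\mathcal A_\lambda(C)$.*

*Proof* If (c) fails, then $H$ contains an isometric copy of $\ell^2\oplus\ell^2$. Theorem 3.1, with $\Gamma$ a nondegenerate segment, contradicts (a) and (b) within the smaller class.

Suppose $\dim H<\infty$. By Theorem 3.3, it suffices to consider the orbits of $g$. If $g^{n+1}x-g^nx\to0$, a subsequence with $g^{n_j}\to R$ gives $gx=Rx$. Then $g^nx=Rx$ for all $n\ge1$, which proves (a). Every weak-star cluster point of the empirical measures of $\{g^n\}$ on $G$ is invariant under $g$, hence under $G$, and so equals Haar measure $\mu$. Thus $\sigma_n(x)\to\int_Gf(x)\,d\mu(f)$, which proves (b).

Finally, let $\lambda=0$. Assertion (a) follows from Theorem 4.1. For (b) we recall the classical argument, which needs no continuity. Let $x_n=S^nx$, and let $p$ be a weak cluster point of $\{\sigma_n(x)\}$. By (1.2),

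$$\|x_{n+k}-p\|^2+2\langle x_{n+k}-p,p-S^kp\rangle+\|p-S^kp\|^2\le\|x_n-p\|^2+\kappa_k.$$

Averaging over $n$ along the subsequence defining $p$ gives $\|p-S^kp\|^2\le\kappa_k$. Hence (4.1) holds with $\lambda=0$, and $\lim\|x_n-p\|$ exists. For two cluster points $p,p'$ of the means, $\langle x_n,p-p'\rangle$ therefore converges. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. □

**Theorem 4.3** *Let $H$ be infinite-dimensional and $0<\lambda<1$. Consider all mappings in $\mathcal E_\lambda(C)$, where $C$ ranges over the nonempty bounded closed convex subsets of $H$.*

(i) *A topological space is homeomorphic to the weak cluster set of an asymptotically regular orbit of such a mapping if and only if it is a continuum.*

(ii) *For every regular summability matrix, some such mapping has an orbit whose transform does not converge weakly.*

(iii) *Some such mapping has an orbit that converges weakly to a point that is not fixed.*

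*Proof* Part (i) follows from Lemma 2.4 and Theorem 3.1. By Steinhaus's theorem (see [21]), every regular matrix fails to sum some sequence of zeros and ones. Applying Theorem 3.2 to that sequence, with $Y=\mathbb R$, gives (ii). For (iii), take $a_n\equiv1$. □

**Remark 4.4** The mappings in Theorems 3.1 and 3.2 are uniformly Lipschitz and have fixed points. Theorem (WPK) applies to them with $\theta_n=0$, so the hybrid sequence (1.3) converges strongly even when the orbit and its means have no weak limit. Also, if $\Gamma$ has more than one point, no power of the mapping in Theorem 3.1 belongs to $\mathcal A_0(C)$ for any equivalent Hilbert norm. Otherwise Theorem 4.1 would force the cluster set to be a single point. The case $\lambda>0$ therefore cannot be reduced to $\lambda=0$ by taking powers and changing the inner product.

**Remark 4.5** The asymptotic regularity in Theorem 3.1 holds at every point but is not uniform on $C$. The orbit prescribed in Theorem 3.2 is not asymptotically regular. Theorem 4.1 gives the optimal order in $\lambda$, but we have not determined the optimal constant.

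## 5 Numerical examples

Two examples on the real line illustrate Theorem 3.3.

**Example 5.1** ([14, 15]) Let $C=[0,1]$ and $0<k<1$. Put $Sx=kx$ on $[0,1/2]$ and $Sx=0$ on $(1/2,1]$. This mapping is discontinuous, and $0\le S^nx\le k^n/2$. In Theorem 3.3 we have $K=\{0\}$, $g=R=0$ and $m=1$.

**Example 5.2** Let $C=[-1,1/2]$ and

$$Sx=\begin{cases}-x/2,&x\in[-1,0],\\-2x,&x\in[0,1/2].\end{cases}$$

Every difference quotient $s$ of $S$ lies in $[-2,-1/2]$, and hence satisfies $s^2\le1+(1-s)^2/3$. Since $S^2=I$, it follows that $S\in\mathcal E_{1/3}(C)$.

Here $K=C$, $g=S$ and $m=2$. The distance between the orbits of $1/2$ and $0$ alternates between $1/2$ and $1$, so passing to a power in Theorem 3.3(ii) is necessary.

The mean $\sigma_n(1/2)$ equals $-1/4$ for even $n$ and $-1/4+3/(4n)$ for odd $n$.

**Table 1** Cesàro means in Example 5.2

| $n$ | 1 | 11 | 101 | 1001 |
|---|---|---|---|---|
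| $\sigma_n(1/2)$ | 0.5000 | −0.1818 | −0.2426 | −0.2493 |

The means converge, as Theorem 4.2 requires, but the only fixed point of $S$ is $0$. For $\lambda>0$, the limit in Theorem 4.2(b) therefore need not be a fixed point.

## References

1. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
2. Baillon, J-B: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A-B **280**, A1511-A1514 (1975)
3. Goebel, K, Kirk, WA: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171-174 (1972)
4. Bose, SC: Weak convergence to the fixed point of an asymptotically nonexpansive map. Proc. Am. Math. Soc. **68**, 305-308 (1978)
5. Hirano, N, Takahashi, W: Nonlinear ergodic theorems for nonexpansive mappings in Hilbert spaces. Kodai Math. J. **2**, 11-25 (1979)
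6. Xu, HK: Existence and convergence for fixed points of mappings of asymptotically nonexpansive type. Nonlinear Anal. **16**, 1139-1146 (1991)
7. Bruck, RE, Kuczumow, T, Reich, S: Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property. Colloq. Math. **65**, 169-179 (1993)
8. Oka, H: An ergodic theorem for asymptotically nonexpansive mappings in the intermediate sense. Proc. Am. Math. Soc. **125**, 1693-1703 (1997)
9. Gallagher, TM: A weak convergence theorem for mean nonexpansive mappings. arXiv:1611.09390 (2016)
10. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197-228 (1967)
11. Qihou, L: Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings. Nonlinear Anal. **26**, 1835-1842 (1996)
12. Kim, TH, Xu, HK: Convergence of the modified Mann's iteration method for asymptotically strict pseudocontractions. Nonlinear Anal. **68**, 2828-2836 (2008)
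13. Qin, X, Cho, YJ, Kang, SM, Shang, M: A hybrid iterative scheme for asymptotically $k$-strict pseudocontractions in Hilbert spaces. Nonlinear Anal. **70**, 1902-1911 (2009)
14. Sahu, DR, Xu, HK, Yao, JC: Asymptotically strict pseudocontractive mappings in the intermediate sense. Nonlinear Anal. **70**, 3502-3511 (2009)
15. Watchararuangwit, C, Phuangphoo, P, Kumam, P: A hybrid projection method for solving a common solution of a system of equilibrium problems and fixed point problems for asymptotically strict pseudocontractions in the intermediate sense in Hilbert spaces. J. Inequal. Appl. **2012**, 252 (2012)
16. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
17. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
18. Edelstein, M: On non-expansive mappings of Banach spaces. Proc. Camb. Philos. Soc. **60**, 439-447 (1964)
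19. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97-106 (1973)
20. John, F: Rotation and strain. Commun. Pure Appl. Math. **14**, 391-413 (1961)
21. Connor, J: A short proof of Steinhaus' theorem on summability. Am. Math. Mon. **92**, 420-421 (1985)
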